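# An Exact Solution of Active Hypothesis Testing with Pairwise Ordered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For two hypotheses, the optimal fixed-budget error exponent of Active Hypothesis Testing (AHT) is a Chernoff information. For $m\ge3$ hypotheses it is known only as a limit of repeated games (Komiyama et al., 2022), or through an $m$-dimensional Hamilton-Jacobi-Isaacs (HJI) equation that has so far been treated numerically (Vijayan, 2026). We solve this equation explicitly, for every $m$, whenever each pair of hypotheses has at most one inferior arm. Our formula for the exponent covers every problem with two Gaussian arms of known covariance, with simple or composite hypotheses. With two arms, the exponent is a minimum of $O(m^4)$ concave programs, each involving at most four hypotheses, and the same formula gives the whole region of achievable exponents.

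An explicit policy attains the formula. For Gaussian arms, a variant is within a polynomial factor and one sample of the Bayes-optimal error at every budget. We also find the exact exponent when the budget is unknown, which can be strictly smaller. Finally, we obtain closed forms for search problems and show that the single-batch bound can overestimate the optimal exponent by any factor below two.

## 1. Introduction

In AHT an agent samples $K$ arms adaptively, $T$ times in total, and then names one of $m$ known models. We ask how fast its error probability can decay, and which policy achieves that rate.

For $m=2$ adaptivity does not improve the exponent (Hayashi, 2009). For $m=3$ it can (Nitinawarat et al., 2013). Komiyama et al. (2022) identified the optimal exponent $R_\infty^{go}$ with the limit of a sequence of games and asked for a tractable optimal algorithm. Vijayan (2026) recast this limit as the value of a differential game and derived its HJI equation. The resulting numerical scheme is exponential in $m$. To our knowledge, exact values with a real gain from adaptivity were available only in highly symmetric cases, such as feedback coding over the binary symmetric channel (Berlekamp, 1964).

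We solve the game for a class of problems with arbitrary $m$ and no symmetry. The idea is easiest to state for two arms. Suppose each pair of hypotheses has a better arm. Pulling that arm never worsens the agent's prospects for the pair. The agent is therefore in trouble only when two pairs become critical together and need different arms. We show that if *some* data set produces such a conflict, then Nature can force an error on *every* policy. The dynamic game thus reduces to a static problem on four hypotheses.

**Contributions.**

- **The exponent.** We give a single-letter formula for the optimal exponent and the region of achievable exponents, together with an optimal policy (Theorem 3.3). With two Gaussian arms it extends to a continuum of models (Corollary 3.7).
- **The HJI equation.** Its solution is a minimum of explicit convex functions (Theorem 4.1).
- **Finite and unknown budgets.** We prove near-optimality at every sample size (Theorem 4.2) and determine the exponent of policies that do not know $T$ (Theorem 4.3).
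- **Explicit values.** We solve two search problems, certify the exponent of the benchmark in Vijayan (2026), and find the worst-case error of the single-batch bound for two arms (Section 5).

We do not solve AHT in general. With three or more arms our assumption requires ties. With two arms that violate it, we determine the exponent only up to an explicit factor (Corollary 3.6).

Section 2 sets up the problem and reviews earlier work. Section 3 gives the formula, Section 4 its consequences for the game and for policies, and Section 5 the examples. Proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

Under hypothesis $i\in[m]$, arm $a\in[K]$ has a strictly positive density $\nu_a^i$. We assume $K\ge2$. Each hypothesis has a correct *answer*. Let $\mathcal P$ be the nonempty set of pairs $e=\{i,j\}$ with different answers, and let $M=|\mathcal P|$. For simple hypotheses $\mathcal P$ contains all pairs.

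For $F\subseteq[m]$, let $\Delta_F$ be the set of probability vectors supported on $F$. Define

$$H_a(p)=-\log\int\prod_i\nu_a^i(x)^{p_i}\,dx,\qquad H(p)=\max_aH_a(p).$$

We assume that the integrals are finite on a neighbourhood of $\Delta_{[m]}$ in the hyperplane $\sum_ip_i=1$. This holds for finite alphabets with full support. It also holds for Gaussian arms whose covariance does not depend on the hypothesis. Each $H_a$ is then smooth, concave and nonnegative on the simplex. A vector $c$ **majorizes** a function $\varphi$ on $F$ if $\langle p,c\rangle\ge\varphi(p)$ for all $p\in\Delta_F$.

**Sampling and Decision Rules.** An algorithm $\mathbb A$ knows $T$, chooses arms adaptively and outputs an answer. Its error probability under hypothesis $i$ is $P_e(\nu^i,\mathbb A)$. For $y\in\mathbb R^m$, put

$$B_T(y,\mathbb A)=\sum_ie^{-Ty_i}P_e(\nu^i,\mathbb A),\qquad R(y)=\sup_{\mathbb A}\liminf_{T\to\infty}-\frac1T\log B_T(y,\mathbb A).$$

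The minimax exponent is $R(0)$, which we also write as $R_\infty^{go}$. Individual exponents $r=(r_1,\dots,r_m)$ are jointly achievable exactly when $R(-r)\ge0$.

### 2.1. Prior Bounds and the Differential Game

Nitinawarat et al. (2013) found the best non-adaptive exponent $R_{static}$ and proved the bound $R^{ub}=\min_{e\in\mathcal P}\max_{p\in\Delta_e}H(p)$.

For simple hypotheses, the bounds $R_B^{go}$ of Komiyama et al. (2022) are values of a $B$-stage game (Vijayan, 2026, Proposition 3.1). In each stage Nature chooses a law $Q_a$ for every arm, and the Agent then chooses an allocation $w$ over the arms. Coordinate $y_i$ of the state increases by $B^{-1}\sum_aw_aD(Q_a\|\nu_a^i)$. The Agent maximizes the second-smallest final coordinate $y_{(2)}$, starting from $y=0$. One has

$$R_{static}\le R_\infty^{go}\le R_1^{go}\le R^{ub}.$$

For finite alphabets, the value started from $y$ converges as $B\to\infty$ to $V(y,0)$, where $V$ is the viscosity solution of

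$$\partial_tV+H(\nabla V)=0,\qquad V(y,1)=y_{(2)}.\tag{1}$$

Moreover $V(y,t)=(1-t)V(y/(1-t),0)$ for $t<1$ (Vijayan, 2026, Theorem A.11 and Proposition 4.4, building on Souganidis, 1999). We use these two facts only for Theorem 4.1.

Vijayan (2025) proposed an approachability algorithm that improves on static sampling but is not proved optimal. In best-arm identification, Komiyama et al. (2025) showed that half of $R_1^{go}$ is achievable. Degenne (2023) and Goldberger (2026) showed that, in various bandit models, no algorithm matches the best static allocation on every instance.

## 3. The Optimal Exponent

**Definition 3.1.** A *labelling* is a map $\chi:\mathcal P\to[K]$. For $e\in\mathcal P$, it defines the concave function

$$\varphi_e(p)=\min_{b\ne\chi(e)}H_b(p),\qquad p\in\Delta_e.$$

The instance is **pairwise ordered** by $\chi$ if $\varphi_e=H$ on $\Delta_e$ for every $e\in\mathcal P$.

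Thus $\chi(e)$ is the only arm allowed to be inferior for $e$. For $K=2$, the condition says that each pair has an arm whose Rényi divergences of orders in $(0,1)$ are all at least those of the other arm. Different pairs may prefer different arms. Examples are:

1. Any two Gaussian arms, in any dimension. On a pair, $H_a(s,1-s)=s(1-s)d_a^2/2$, where $d_a$ is the Mahalanobis distance between the two means.
2. Two arms, each reporting a binary attribute through its own binary symmetric channel.
3. $K$ arms reporting the symbols of a word through a common $q$-ary symmetric channel, when any two words agree in at most one position.

**Definition 3.2.** A **conflict** is a tuple $\mathbf e=(e_1,\dots,e_K)$ of pairs with $\chi(e_a)=a$. Let $F(\mathbf e)=\bigcup_ae_a$. For $p\in\Delta_{F(\mathbf e)}$, define

$$E_{\mathbf e}(p)=\max\Big\{\sum_a\lambda_a\varphi_{e_a}(p^a):\ p=\sum_a\lambda_ap^a,\ \lambda\in\Delta_{[K]},\ p^a\in\Delta_{e_a}\Big\},$$

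$$\psi_{\mathbf e}(p)=\min\{H_1(p),\dots,H_K(p),E_{\mathbf e}(p)\}.$$

The function $E_{\mathbf e}$ is the concave envelope of $K$ functions given on edges of the simplex. Both $E_{\mathbf e}$ and $\psi_{\mathbf e}$ are concave and upper semicontinuous. Put

$$R^\chi(y)=\min\Big\{\min_{e}\max_{p\in\Delta_e}\big[\langle p,y\rangle+\varphi_e(p)\big],\ \min_{\mathbf e}\max_{p\in\Delta_{F(\mathbf e)}}\big[\langle p,y\rangle+\psi_{\mathbf e}(p)\big]\Big\},\tag{2}$$

where an empty minimum is $+\infty$. Our main result is the following (proof in Appendix A.3).

**Theorem 3.3.** *If the instance is pairwise ordered by $\chi$, then $R(y)=R^\chi(y)$ for every $y$. In particular, for two arms,*

$$R_\infty^{go}=\min\Big\{R^{ub},\ \min_{\mathbf e}\ \max_{p\in\Delta_{F(\mathbf e)}}\ \min\{H_1(p),H_2(p),E_{\mathbf e}(p)\}\Big\}.$$

The proof matches a policy for the Agent with a strategy for Nature. Both apply to arbitrary instances. The ordering is needed only to make their bounds meet.

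### 3.1. A Policy for the Agent

Let $L_i(n)$ be $e^{-Ty_i}$ times the likelihood of the first $n$ samples under hypothesis $i$, and write $L^p=\prod_iL_i^{p_i}$. Give each pair the score

$$\Phi_e(n)=\min_{p\in\Delta_e}L(n)^p\,e^{-(T-n)\varphi_e(p)}.$$

This is the Chernoff bound for $e$ if arm $\chi(e)$ is never pulled again.

> **Policy.** At time $n$, pull an arm $a$ minimizing $\sum_{e:\chi(e)=a}\Phi_e(n)$. At time $T$, output the answer of a hypothesis maximizing $L_i(T)$.

Each step requires $M$ one-dimensional convex minimizations. Sampling against the most threatening alternative goes back to Chernoff (1959), and Nitinawarat et al. (2013) select arms by Chernoff information. The score above also accounts for the remaining budget. It gives the following guarantee (proof in Appendix A.1).

**Proposition 3.4.** *For every instance and labelling, this policy satisfies*

$$B_T(y,\mathbb A)\le(M+e^CTM^K)\,e^{-TR^\chi(y)},\qquad C=\max_{e}\max_{p\in\Delta_e}\varphi_e(p).$$

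### 3.2. A Strategy for Nature

Nature assigns each arm a quota and answers with fixed laws. When the quota of arm $a$ runs out, it switches once, to a pair for which all the other arms are best. For that pair, the unused quotas are at least as informative as anything the Agent can still observe.

Formally, a **certificate** consists of pairs $e_1,\dots,e_k\in\mathcal P$, with union $F$, and vectors $c_1,\dots,c_k,x_1,\dots,x_k\in\mathbb R^F$ such that:

- **(C1)** For each $a\in[k]$, the vector $x_a$ and every $c_b$ with $b\ne a$ majorize $H$ on $e_a$.
- **(C2)** For each arm $j$, some convex combination $\sum_b\lambda_{jb}c_b$ majorizes $H_j$ on $F$.

**Proposition 3.5.** *Fix a certificate and numbers $\alpha_b,\gamma_a\ge0$. Put*

$$z_a=\sum_b\alpha_bc_b+\gamma_ax_a,\qquad T_a=\Big\lfloor N\Big(\sum_b\alpha_b+\gamma_a\Big)\Big\rfloor.$$

*Let $\varepsilon>0$ and let $N$ be sufficiently large. For every sampling rule, with any decision rules at times $T_1,\dots,T_k$, there are $a\in[k]$ and $i\in e_a$ such that the error probability under $\nu^i$ at time $T_a$ is at least $e^{-N(z_{a,i}+\varepsilon)}$.*

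The proof is in Appendix A.2. The play after the switch is the binary converse of Hayashi (2009). Changing measure to laws that vary over time follows Komiyama et al. (2022). The new ingredient is the use of quotas.

The formula degrades gradually when the ordering fails (proof in Appendix A.3).

**Corollary 3.6.** *If $\kappa\ge1$ and $H\le\kappa\varphi_e$ on $\Delta_e$ for all $e$, then $R^\chi(0)\le R_\infty^{go}\le\kappa R^\chi(0)$. For two arms from a one-parameter exponential family, one may take $\kappa$ to be the ratio of the largest to the smallest variance of the sufficient statistic over the parameter interval.*

For instance, (2) is within a factor $25/24$ of the truth for every two-armed Bernoulli instance with means in $[0.4,0.6]$.

Since each term of (2) involves few hypotheses, we can also pass to infinite model classes (proof in Appendix A.4).

**Corollary 3.7.** *Consider two Gaussian arms with known covariances, a bounded set $\Theta$ of mean parameters, and finitely many answers. Let $r:\Theta\to[0,\infty)$ be uniformly continuous. One algorithm attains exponent at least $r(\mu)$ at every $\mu\in\Theta$ if and only if this is possible on every set of at most four models. Each of these conditions is decided by (2).*

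## 4. The HJI Solution and the Role of the Budget

The Hopf formula does not apply to (1) when $m>2$, because the terminal condition is neither convex nor concave. Nevertheless, the solution is a finite minimum of functions of Hopf type (proof in Appendix B.1).

**Theorem 4.1.** *For a pairwise ordered instance with simple hypotheses and finite alphabets, the viscosity solution of (1) is*

$$V(y,t)=\min\Big\{\min_e\max_{p\in\Delta_e}\big[\langle p,y\rangle+(1-t)\varphi_e(p)\big],\ \min_{\mathbf e}\max_{p\in\Delta_{F(\mathbf e)}}\big[\langle p,y\rangle+(1-t)\psi_{\mathbf e}(p)\big]\Big\}.$$

**Finite budgets.** Call the instance *Blackwell ordered* if, for every $e\in\mathcal P$, each arm other than $\chi(e)$ is at least as informative about $e$ as every arm, in the sense of Blackwell (1953). All three examples in Section 3 have this property.

Fix a prior with full support, and now let $L_i(n)$ be prior times likelihood. For $e=\{i,j\}$ and any $b\ne\chi(e)$, define

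$$\Psi_e(L,s)=\int\min\{L_i(\nu_b^i)^{\otimes s},\,L_j(\nu_b^j)^{\otimes s}\}.$$

This is the exact binary Bayes risk with $s$ further samples. For Gaussian arms it is a weighted sum of two normal tail probabilities. Let $B_T^*$ be the least Bayes error of any algorithm with budget $T$.

**Theorem 4.2.** *In a Blackwell ordered instance, run the policy of Section 3.1 with $\Psi_e(L(n),T-n-1)$ in place of $\Phi_e(n)$. For every prior and every $T\ge1$, its Bayes error is at most*

$$2(MT)^K\,B_{T-1}^*.$$

The factor does not depend on the distributions. The proof, in Appendix B.2, uses no large deviation estimates.

**Unknown budgets.** Let $R_{any}$ be the best minimax exponent when one sampling rule must serve all budgets. This is the setting of Blackwell approachability strategies. Its solution replaces the average in $E_{\mathbf e}$ by a minimum (proof in Appendix B.3).

**Theorem 4.3.** *In a pairwise ordered instance, $R_{any}=\min\{R^{ub},\min_{\mathbf e}\rho_{\mathbf e}\}$, where*

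$$\rho_{\mathbf e}=\max_{\lambda\in\Delta_{[K]},\ p^a\in\Delta_{e_a}}\ \min_{b\in[K]}\ \min\Big\{H_b\Big(\sum_a\lambda_ap^a\Big),\ \varphi_{e_b}(p^b)\Big\}.$$

## 5. Explicit Exponents

The proofs for this section are in Appendix C.

**A target that may be absent.** Take two unit-variance Gaussian arms and three hypotheses, with mean vectors $(0,0)$, $(\delta_1,0)$ and $(0,\delta_2)$, where $0<\delta_1\le\delta_2$.

**Proposition 5.1.** *For this problem,*

$$R_\infty^{go}=\begin{cases}(2\delta_1-\delta_2)(2\delta_2-\delta_1)/9,&\delta_2\le\frac54\delta_1,\\[2pt] \delta_1^2/8,&\delta_2\ge\frac54\delta_1.\end{cases}$$

*In the second case, $R_{any}<R_\infty^{go}$.*

When $\delta_1=\delta_2=\delta$, the exponents $R_{static}$, $R_\infty^{go}$ and $R^{ub}$ are $\delta^2/16$, $\delta^2/9$ and $\delta^2/8$. The last assertion shows that every budget-free strategy can be suboptimal, already with three hypotheses and two arms.

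**Search among many cells.** The quota argument also reaches some instances outside Definition 3.1. Let $K=m$. Under hypothesis $i$, arm $i$ has density $g$ and all other arms have density $f$. Put $h(s)=-\log\int g^sf^{1-s}$.

**Proposition 5.2.** *If $h(s)=h(1-s)$ for all $s$, then $R_\infty^{go}=h(1/m)$. This is attained by always sampling the most likely cell.*

For a Gaussian shift $\delta$ the exponent is $(m-1)\delta^2/(2m^2)$. Castañón (1995) proved this policy Bayes optimal for symmetric observations. For $m=3$ and binary symmetric noise, the value is Berlekamp's (1964) three-message feedback exponent.

**The numerical benchmark.** Table 1 of Vijayan (2026) has three Bernoulli hypotheses with arm means

$$(0.6,0.3,0.23),\qquad(0.35,0.8,0.35),\qquad(0.2,0.3,0.75).$$

Propositions 3.4 and 3.5 give

$$0.12287<R_\infty^{go}<0.12295.\tag{3}$$

The finite-difference estimate $0.1234\pm2\times10^{-4}$ reported there is therefore slightly too high. Its conclusion that $R_\infty^{go}<R_1^{go}\approx0.132$ is unaffected.

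**The single-batch bound.** That gap is about seven percent. The worst case is much larger.

**Proposition 5.3.** *Over two-armed instances with simple hypotheses and positive exponent, $\sup R_1^{go}/R_\infty^{go}=2$. Three hypotheses and three output letters suffice to approach the supremum.*

Hence no guarantee better than the factor one half of Komiyama et al. (2025) can hold for general AHT.

## 6. Conclusion

For pairwise ordered arms, Nature needs only one switch in the AHT game, and the Agent needs only pairwise scores. This gives a single-letter exponent, an explicit solution of the HJI equation and a simple optimal policy, for any number of hypotheses.

Two cases remain open: two arms whose Rényi curves cross on some pair, and three or more arms without ties. In both, the Agent can have a real choice of how to serve critical pairs. Propositions 3.4 and 3.5 still give bounds there. Whether they can be refined to meet, for example for three hypotheses with arbitrarily many Gaussian arms, is a natural next question.

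## References

Berlekamp, E. R. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Castañón, D. A. Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics*, 25(7):1130–1138, 1995.

Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3):755–770, 1959.

Degenne, R. On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*, 2023.

Goldberger, M. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

Hayashi, M. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55(8):3807–3820, 2009.

Komiyama, J., Jang, K., and Honda, J. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

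Komiyama, J., Tsuchiya, T., and Honda, J. Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems*, 35:10393–10404, 2022.

Nitinawarat, S., Atia, G. K., and Veeravalli, V. V. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10):2451–2464, 2013.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Souganidis, P. E. Two-player, zero-sum differential games and viscosity solutions. In *Stochastic and Differential Games*, pp. 69–104. Springer, 1999.

Vijayan, S. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.

Vijayan, S. On the game-theoretic nature of optimality in active hypothesis testing. *ICML Workshop on Hypothesis Testing*, 2026.

## A. Proofs for Section 3

### A.1. Proof of Proposition 3.4

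Break ties by a fixed order, so that the policy is deterministic. Integrals over histories use the product of the reference measures of the arms pulled. Let $S_n=\int\sum_e\Phi_e(n)$, taken over histories of length $n$. By (2), $S_0\le Me^{-TR^\chi(y)}$.

Suppose $j$ is the maximizer chosen at time $T$, and its answer is wrong for $i$. Then $\{i,j\}\in\mathcal P$ and $L_i(T)=\Phi_{\{i,j\}}(T)$. Hence $B_T(y,\mathbb A)\le S_T$.

If arm $a$ is pulled at time $n$, integration over the new sample gives

$$\int L(n+1)^p\,dx=L(n)^pe^{-H_a(p)}.\tag{4}$$

Apply this with the minimizer $p$ in $\Phi_e(n)$. We obtain

$$\int\Phi_e(n+1)\,dx\le e^{\varphi_e(p)-H_a(p)}\Phi_e(n).$$

The factor is at most $1$ if $a\ne\chi(e)$, and at most $e^C$ otherwise. The choice of $a$ therefore gives

$$S_{n+1}\le S_n+e^C\int\min_a\sum_{\chi(e)=a}\Phi_e(n)\le S_n+e^C\sum_{\mathbf e}\int\min_a\Phi_{e_a}(n).\tag{5}$$

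The second inequality uses $\min(u+v,w)\le\min(u,w)+\min(v,w)$ for nonnegative numbers.

Fix a conflict $\mathbf e$. Let $p$ attain its maximum in (2), and let $p=\sum_a\lambda_ap^a$ attain $E_{\mathbf e}(p)$. Then

$$\min_a\Phi_{e_a}(n)\le\prod_a\Phi_{e_a}(n)^{\lambda_a}\le L(n)^pe^{-(T-n)E_{\mathbf e}(p)}.$$

Iterating (4) gives $\int L(n)^p\le\exp(-T\langle p,y\rangle-n\min_aH_a(p))$. So each integral in the last sum of (5) is at most

$$e^{-T(\langle p,y\rangle+\psi_{\mathbf e}(p))}\le e^{-TR^\chi(y)}.$$

There are at most $M^K$ conflicts. Summing (5) over $n$ completes the proof. □

### A.2. Proof of Proposition 3.5

Define the tilted law $Q_{a,p}=e^{H_a(p)}\prod_i(\nu_a^i)^{p_i}$. Differentiation shows that $D(Q_{a,p}\|\nu_a^i)$ is the value at vertex $i$ of the tangent plane to $H_a$ at $p$. The variance of $\log(Q_{a,p}/\nu_a^i)$ under $Q_{a,p}$ is minus a second directional derivative of $H_a$. It is therefore bounded uniformly over the simplex.

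**Lemma A.1.** *If $c$ majorizes $H_a$ on $F$, then some $p\in\Delta_F$ satisfies $D(Q_{a,p}\|\nu_a^i)\le c_i$ for all $i\in F$.*

*Proof.* Let $p$ maximize $H_a-\langle\cdot,c\rangle$ on $\Delta_F$. The derivative towards each vertex $i\in F$ is nonpositive, so

$$D(Q_{a,p}\|\nu_a^i)-c_i\le H_a(p)-\langle p,c\rangle\le0.\qquad\square$$

Call $\sum_jw_jD(Q_j\|\nu_j^i)$ the *cost* to hypothesis $i$ of a step with laws $Q$ and allocation $w$.

**Lemma A.2.** *In the setting of Proposition 3.5, Nature has a strategy with the following properties. It uses tilted laws that depend only on past allocations. It selects an index $a$ by time $T_a$. The total cost to each $i\in e_a$ up to time $T_a$ is at most $Nz_{a,i}+O(1)$, uniformly over the Agent's play.*

*Proof.* Start counters at $n_b=\alpha_bN$. By (C2) and Lemma A.1, each arm $j$ has a tilted law whose divergences on $F$ are at most $\sum_b\lambda_{jb}c_b$. While every counter is at least $1$, Nature uses these laws and subtracts $\sum_jw_j\lambda_{jb}$ from $n_b$. The counters remain nonnegative, and their sum falls by $1$ at each step.

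Let $\tau$ be the first time that some counter is below $1$, and let $a$ be its index. Then $\tau=N\sum_b\alpha_b-\sum_bn_b\le T_a$. The cost vector on $F$ so far is at most $\sum_b(\alpha_bN-n_b)c_b$.

Put $s=\sum_{b\ne a}n_b+\gamma_aN$, so that $|T_a-\tau-s|<1$. If $s=0$, then $T_a=\tau$ and the claim follows. Otherwise (C1) shows that

$$d=\frac1s\Big(\sum_{b\ne a}n_bc_b+\gamma_aNx_a\Big)$$

majorizes $H$ on $e_a$. By Lemma A.1, Nature can now use, on every arm, a law with divergences at most $d$ on $e_a$. The total cost on $e_a$ is at most

$$\sum_b(\alpha_bN-n_b)c_b+(T_a-\tau)d=Nz_a-n_ac_a+(T_a-\tau-s)d.$$

The last two terms are bounded, since $d$ is a convex combination of fixed vectors. □

To prove the proposition, let $\mathbb Q$ be the law of the experiment when samples are drawn according to this strategy. For each $i$, the log-likelihood ratio $\log(d\mathbb Q/d\mathbb P_i)$ is the accumulated cost plus a martingale with bounded conditional variances. By Chebyshev's inequality, for large $N$, these martingales are at most $\varepsilon N/2$ at all the times $T_1,\dots,T_k$ with $\mathbb Q$-probability at least $1/2$.

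For the selected index $a$, the decision at time $T_a$ is wrong for some $i\in e_a$. Hence, for one of the $2k$ choices of $(a,i)$, the event

$$\Big\{\text{the decision at }T_a\text{ is wrong for }i,\quad \log\frac{d\mathbb Q}{d\mathbb P_i}\Big|_{T_a}\le Nz_{a,i}+\frac{\varepsilon N}2+O(1)\Big\}$$

has $\mathbb Q$-probability at least $1/(4k)$. Its $\mathbb P_i$-probability is at least $e^{-N(z_{a,i}+\varepsilon)}$ for large $N$. □

### A.3. Proofs of Theorem 3.3 and Corollary 3.6

Proposition 3.4 gives $R(y)\ge R^\chi(y)$. We show that each term of (2) is an upper bound on $R(y)$.

Fix a conflict $\mathbf e$ with value $\rho$ in (2), and write $F=F(\mathbf e)$ and $E=E_{\mathbf e}$. By the minimax theorem (Sion, 1958), some probability vector $(\alpha_1,\dots,\alpha_K,\gamma)$ satisfies

$$\langle p,y\rangle+\sum_b\alpha_bH_b(p)+\gamma E(p)\le\rho\qquad(p\in\Delta_F).$$

Let $p^*$ maximize the left side, and let $\langle\cdot,c_b\rangle$ be the tangent plane to $H_b$ at $p^*$. Move from $p^*$ towards any $p\in\Delta_F$. First-order optimality and the concavity of $E$ give

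$$\Big\langle p,\ y+\sum_b\alpha_bc_b\Big\rangle+\gamma E(p)\le\rho.$$

If $\gamma>0$, the vector $x=(\rho\mathbf 1-y-\sum_b\alpha_bc_b)/\gamma$ therefore majorizes $E$. If $\gamma=0$, let $x$ be any majorant of $E$. In both cases,

$$\sum_b\alpha_bc_b+\gamma x\le\rho\mathbf 1-y\quad\text{on }F.\tag{6}$$

Set $x_a=x$ for all $a$. Each $c_b$ majorizes $H_b$, which gives (C2). For $b\ne a$, both $c_b$ and $x$ majorize $\varphi_{e_a}$ on $e_a$. Since $\varphi_{e_a}=H$ there, (C1) holds. Apply Proposition 3.5 with $\gamma_a=\gamma$ and $N=T$. By (6), every algorithm has $B_T(y,\mathbb A)\ge e^{-T(\rho+\varepsilon)}$ for large $T$.

For a pair term of value $\rho$, use $k=1$, $\alpha_1=0$, $\gamma_1=1$, $x_1=\rho\mathbf 1-y$, and any sufficiently large $c_1$. This proves Theorem 3.3.

Under the assumption of Corollary 3.6, take $y=0$ and multiply all these vectors by $\kappa$. Then (C1) holds because $\kappa\varphi_e\ge H$, and (C2) holds because $\kappa H_b\ge H_b$. The upper bound becomes $\kappa R^\chi(0)$.

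Finally, consider an exponential family with log-partition function $A$. On a pair with natural parameters $\theta,\theta'$,

$$H_a(s,1-s)=sA(\theta)+(1-s)A(\theta')-A(s\theta+(1-s)\theta').$$

This lies between $\min A''$ and $\max A''$ times $s(1-s)(\theta-\theta')^2/2$. Label each pair by the arm with the smaller parameter gap. Then $\kappa=\max A''/\min A''$ is admissible. □

### A.4. Proof of Corollary 3.7

Necessity follows by restriction. For sufficiency, fix $\delta\in(0,1)$. Choose a finite $\delta$-net inside each answer class, in the Mahalanobis distances of both arms.

Every term of (2) for this net involves at most four models. Applying Theorem 3.3 to those models shows that $R^\chi(-r)\ge0$ on the net. Proposition 3.4 then gives $P_e(\mu')\le C_\delta Te^{-Tr(\mu')}$ at each net point $\mu'$.

Let $\mu$ be within $\delta$ of $\mu'$ and have the same answer. Under any sampling rule and for $q>1$,

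$$\mathbb E_{\mu'}\big[(d\mathbb P_\mu/d\mathbb P_{\mu'})^q\big]\le e^{q(q-1)T\delta^2/2}.$$

Hölder's inequality with $q=1/\delta$ gives $P_e(\mu)\le P_e(\mu')^{1-\delta}e^{T\delta/2}$. Now let $\delta\to0$ so slowly that $\log C_\delta=o(T)$. Since $r$ is bounded and uniformly continuous, the exponent at $\mu$ is at least $r(\mu)$. □

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Consider the $B$-stage game started at $y^0$. Apply Lemma A.2 with $N=B$ and the certificates of Appendix A.3. Nature keeps two final coordinates below $R^\chi(y^0)+O(1/B)$. Hence $V(y^0,0)\le R^\chi(y^0)$.

For the other direction, let $v_e(y,t)$ and $v_{\mathbf e}(y,t)$ be the inner maxima in the theorem. All are initially at least $R^\chi(y^0)$. The definition of $E_{\mathbf e}$ gives $v_{\mathbf e}\le\max_av_{e_a}$. Let $u_a=\min_{\chi(e)=a}v_e$, and let the Agent put all its weight on an arm with the largest $u_a$.

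For every law $Q$ we have $\sum_ip_iD(Q\|\nu_a^i)\ge H_a(p)$. Therefore $v_{\mathbf e}$ never decreases. Also, $u_a$ can decrease only when arm $a$ is pulled, and then by at most $C/B$. Just before such a pull,

$$u_a=\max_bu_b\ge\min_{\mathbf e}v_{\mathbf e}\ge R^\chi(y^0).$$

Thus every $u_a$ stays above $R^\chi(y^0)-C/B$. At $t=1$ we have $\min_au_a=y_{(2)}$, so $V(y^0,0)\ge R^\chi(y^0)$. The scaling identity in Section 2.1 gives the formula for all $t$. □

### B.2. Proof of Theorem 4.2

The function $\Psi_e(\cdot,s)$ is concave and positively homogeneous. Let $L\nu_b(x)$ denote the coordinatewise product. For every arm $b$ and $s\ge1$,

$$\Psi_e(L,s)\le\int\Psi_e(L\nu_b(x),s-1)\,dx\le\Psi_e(L,s-1).\tag{7}$$

The first inequality is Blackwell's comparison, and it is an equality if $b\ne\chi(e)$. The second is Jensen's inequality. By iterating the first, any continuation with $s$ samples from weights $L$ has weighted error at least $\Psi_e(L,s)$.

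*A lower bound.* Fix a conflict $\mathbf e$ and counts $\mathbf n=(n_1,\dots,n_K)$ with sum $|\mathbf n|\le T-1$. Let $\omega$ range over arrays containing $n_a$ samples of each arm $a$. Put

$$I(\mathbf e,\mathbf n)=\int\min_a\Psi_{e_a}\big(L(\omega),T-1-|\mathbf n|\big)\,d\omega.$$

We claim that $I(\mathbf e,\mathbf n)\le B_{T-1}^*$. It suffices to consider deterministic algorithms with budget $T-1$. Feed such an algorithm the samples in $\omega$ until the first time $\tau$ at which some arm $a$ has been pulled $n_a$ times. Its weighted error from that history is at least $\Psi_{e_a}(L(\tau),T-1-\tau)$.

Every unread entry of $\omega$ belongs to an arm other than $a=\chi(e_a)$. By the equality case of (7), this last quantity is the integral of $\Psi_{e_a}(L(\omega),T-1-|\mathbf n|)$ over the unread entries. The stopped histories partition the arrays, so integrating over them proves the claim.

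*The policy.* Let $S_n=\int\sum_e\Psi_e(L(n),T-n)$. As in Appendix A.1, the Bayes error is at most $S_T$. By (7), $S_0\le MB_{T-1}^*$. The choice of arm and (7) give

$$S_{n+1}\le S_n+\sum_{\mathbf e}\int\min_a\Psi_{e_a}(L(n),T-n-1).$$

The policy is deterministic, so a history is determined by its array of samples. Grouping histories by their counts gives

$$S_T\le S_0+\sum_{\mathbf e}\sum_{|\mathbf n|\le T-1}I(\mathbf e,\mathbf n)\le(M+M^KT^K)B_{T-1}^*.\qquad\square$$

### B.3. Proof of Theorem 4.3

Let $\rho$ be the claimed value. For $r\le R^{ub}$, let $I_e(r)=\{p\in\Delta_e:\varphi_e(p)\ge r\}$, a nonempty segment.

*Achievability.* Run the policy of Section 3.1 with $y=0$ and the scores

$$\Phi_e(n)=e^{n\rho}\min_{p\in I_e(\rho)}L(n)^p,$$

which do not involve $T$. By (4), inequality (5) holds with $C=\rho$. For each conflict, some $p$ in the convex hull of the segments $I_{e_a}(\rho)$ has $\min_bH_b(p)\ge\rho$. Hence

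$$\int\min_a\Phi_{e_a}(n)\le e^{n\rho}\int L(n)^p\le1.$$

Since $\min(L_i,L_j)\le L^p$ for $p\in\Delta_{\{i,j\}}$, the sum of the errors at every time $T$ is at most $(M+e^\rho TM^K)e^{-T\rho}$.

*Converse.* We have $R_{any}\le R^{ub}$, so it remains to show $R_{any}\le r$ whenever $\rho<r<R^{ub}$. For such $r$, some conflict has $\min_bH_b<r$ throughout $P=\operatorname{conv}\bigcup_aI_{e_a}(r)$. By the minimax theorem, $\sum_b\alpha_bH_b<r$ on $P$ for some probability vector $\alpha$.

Let $c_b$ represent the tangent plane to $H_b$ at a maximizer of this sum on $P$. Then $z=\sum_b\alpha_bc_b$ satisfies $\langle p,z\rangle<r$ on each $I_{e_a}(r)$. Since $r<R^{ub}$, Slater's condition holds on each edge. Lagrange duality gives $\gamma_a\ge0$ with

$$\langle p,z\rangle-r+\gamma_a(\varphi_{e_a}(p)-r)<0\qquad(p\in\Delta_{e_a}).$$

The inequality is strict on a compact set, so we may take $\gamma_a>0$. Then $x_a=r\mathbf 1+(r\mathbf 1-z)/\gamma_a$ majorizes $H$ on $e_a$.

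We thus have a certificate with $z_a=(1+\gamma_a)r\mathbf 1$ and $T_a=\lfloor(1+\gamma_a)N\rfloor$. By Proposition 3.5, every sampling rule has arbitrarily large budgets $T$ with error at least $e^{-T(r+2\varepsilon)}$. □

## C. Proofs for Section 5

### C.1. Proof of Proposition 5.1

Number the hypotheses $0,1,2$. Put $\sigma_a=\delta_a/\sqrt2$ and $\theta=\delta_2/\delta_1$. Then $H_a(p)=\sigma_a^2p_a(1-p_a)$ and $R^{ub}=\sigma_1^2/4$. Arm 1 is best for $\{0,1\}$, and arm 2 is best for the other two pairs.

The conflict between $\{0,1\}$ and $\{1,2\}$ has value at least $R^{ub}$, as the point $p=(0,\frac12,\frac12)$ shows. For the conflict between $\{0,1\}$ and $\{0,2\}$, Cauchy–Schwarz gives

$$E(p)\le\bar E(p):=\sigma_1^2p_1+\sigma_2^2p_2-(\sigma_1p_1+\sigma_2p_2)^2.$$

Equality holds when $\sigma_1p_1+\sigma_2p_2\le\sigma_1$, by using weights proportional to $\sigma_1p_1$ and $\sigma_2p_2$ on the two edges.

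For $\theta\le5/4$, take $p_1=(2\theta-1)/3$ and $p_2=(2/\theta-1)/3$. Then $\sigma_1p_1+\sigma_2p_2=\sigma_1(1+\theta)/3$, and

$$H_1=H_2=E=\tfrac29(2\sigma_1-\sigma_2)(2\sigma_2-\sigma_1)\le R^{ub}.$$

In the coordinates $(p_1,p_2)$, the gradients of $H_1$ and $H_2$ at this point are nonnegative multiples of the two unit vectors. Both coordinates of $\nabla\bar E$ are negative. So $0$ lies in the convex hull of the three gradients, and the point maximizes $\min(H_1,H_2,\bar E)$. This proves the first case.

At $\theta=5/4$ the value is $R^{ub}$. Increasing $\delta_2$ cannot lower (2) and leaves $R^{ub}$ unchanged, which proves the second case.

Finally, apply Theorem 4.3 to the same conflict. Reaching $\sigma_1^2/4$ would require $p_1=1/2$ both at the point on the edge $\{0,1\}$ and at the mixture. The mixture would then have $p_2=0$, and so $H_2=0$. Since the maximum is attained, $R_{any}<R^{ub}$. □

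### C.2. Proof of Proposition 5.2

Here $H_a(p)=h(p_a)$.

*Achievability.* Take $y=0$. For $|S|\ge2$, let $G_S=\prod_{i\in S}L_i^{1/|S|}$. For $\Lambda\ge1$, put $W=\sum_S\Lambda^{|S|}G_S$. Suppose the most likely cell $\ell$ is sampled, and integrate over the new observation.

- If $\ell\in S$, then $G_S$ is multiplied by $e^{-h(1/|S|)}\le e^{-h(1/m)}$.
- If $\ell\notin S$, then $G_S$ is unchanged, and $G_S\le G_{S\cup\{\ell\}}$.

So $\int W$ is multiplied by at most $e^{-h(1/m)}+1/\Lambda$ per step. The sum of the errors is at most $\int W$. Letting $T\to\infty$ and then $\Lambda\to\infty$ gives exponent at least $h(1/m)$.

*Converse.* Let $Q\propto g^{1/m}f^{1-1/m}$, and let $c_a=(D(Q\|\nu_a^i))_i$. Then $\frac1m\sum_ac_a=h(1/m)\mathbf 1$. On the edge $\{i,j\}$, symmetry gives $H=H_i=H_j$. Thus both $c_i$ and $c_j$ majorize $H$ there.

Nature gives each arm a counter $n_a=T/m$. An arm is *open* while its counter is at least $1$. On an open arm Nature uses $Q$ and lowers the counter by $1$. On a closed arm it uses $f$, which costs nothing to hypotheses whose cells are open.

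When only two arms $i,j$ remain open, at most $n_i+n_j+m$ steps are left. Nature then switches, as in Lemma A.2, using the majorant $(n_ic_i+n_jc_j)/(n_i+n_j)$. The total cost to both $i$ and $j$ is at most $Th(1/m)+O(1)$. If the budget ends before the switch, any two open cells satisfy the same bound. The change of measure in Appendix A.2 completes the proof. □

### C.3. Proof of (3)

*Lower bound.* Use only arms 2 and 3. Let arm 2 serve the pairs $\{1,2\}$ and $\{2,3\}$, and let arm 3 serve $\{1,3\}$. All pair terms in (2) exceed $0.14$. For the two conflicts, use the decompositions

$$0.405\,(0.271,\,0.729,\,0)+0.595\,(0.295,\,0,\,0.705),$$

$$0.5\,(0,\,0.591,\,0.409)+0.5\,(0.556,\,0,\,0.444).$$

The values of $(H_2,H_3,E)$ exceed $(0.12290,\,0.12287,\,0.12300)$ at the first point and $(0.12296,\,0.12288,\,0.14)$ at the second. Proposition 3.4 gives the lower bound.

*Upper bound.* Take $e_1=\{1,3\}$, $e_2=\{1,2\}$, $x_1=c_2$ and $x_2=c_1$, where

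$$c_1=(0.05192,\,0.29241,\,0.05192),\qquad c_2=(0.15770,\,0.03979,\,0.15778).$$

The divergence vector of any law on arm $a$ majorizes $H_a$. The following Bernoulli laws therefore verify (C1) and (C2).

| Arm | Mean of $Q$ | Divergences at most | On hypotheses |
|---|---|---|---|
| 2 | 0.4532 | $c_1$ | 1, 2, 3 |
| 3 | 0.4876 | $c_2$ | 1, 2, 3 |
| 1 | 0.4 | $c_2$ | 1, 2, 3 |
| 1 | 0.6 | $c_1$ | 1, 2 |
| 3 | 0.23 | $c_1$ | 1, 2 |
| 2 | 0.3 | $c_2$ | 1, 3 |

Every coordinate of $0.3291\,c_1+0.6709\,c_2$ is below $0.12295$. Apply Proposition 3.5 with these weights and $\gamma_1=\gamma_2=0$. □

### C.4. Proof of Proposition 5.3

Pulling each arm $T/2$ times gives every pair at least half of its best Chernoff information. Hence $R_\infty^{go}\ge R^{ub}/2\ge R_1^{go}/2$.

For tightness, fix $\eta\in(0,1/2)$ and put $\Lambda=\eta^{-2}$. Identify each output letter with a vector $v\in\mathbb R^3$:

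- Arm 1 has letters $(1,0,0)$ and $(0,\Lambda,0)$.
- Arm 2 has letters $(0,1,1)$, $(0,0,\Lambda)$ and $(\Lambda,\Lambda,0)$.

Let $\nu_a^i(v)\propto e^{-\beta v_i}$. Every normalizing constant lies in $[1,3]$. So $D(Q\|\nu_a^i)$ differs from $\beta\,\mathbb E_Qv_i$ by at most $\log3$.

Given Nature's laws $(Q_1,Q_2)$ in the single-batch game, the Agent uses the first rule that applies:

1. If $Q_2(\Lambda,\Lambda,0)\ge\eta$, it takes $w=(0,1)$.
2. If $Q_1(0,\Lambda,0)\ge\eta$, it takes $w=(\eta,1-\eta)$.
3. If $Q_2(0,0,\Lambda)\ge\eta$, it takes $w=(1-\eta,\eta)$.
4. Otherwise, it takes $w=(0,1)$.

In each case, two coordinates of $\sum_aw_a\mathbb E_{Q_a}v$ are at least $1-2\eta$. Thus $R_1^{go}\ge\beta(1-2\eta)-\log3$.

Now take $e_1=\{1,3\}$, $e_2=\{1,2\}$, $x_1=c_2$ and $x_2=c_1$, where

$$c_1=\beta(1,0,0)+(\log3)\mathbf 1,\qquad c_2=\beta(0,1,1)+(\log3)\mathbf 1.$$

Point masses on the first letter of each arm verify (C2). Together with point masses on the second letters, they verify (C1). Proposition 3.5 with $\alpha=(\frac12,\frac12)$ and $\gamma_1=\gamma_2=0$ gives $R_\infty^{go}\le\beta/2+\log3$. Let $\beta\to\infty$ and then $\eta\to0$. □
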